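# How long can the estimation error stay of order $n^{-1/2}$?

Claude

*Autonomous unpublished manuscript*

Nonlocal bounds for the estimation error are typically of order $n^{-1/2}$. In [1], smaller errors are derived from a margin condition, to which the $\ell_1$ penalty adapts but which is listed there as non-verifiable. We assume no margin condition and ask two questions. For how many sample sizes can one fixed distribution keep the error near $n^{-1/2}$? Which penalty makes this period short?

For bounded losses under a sup-norm entropy condition, a randomized penalty bounds the length of this period uniformly over all distributions. For Lipschitz losses, this gives the following rates in probability, at almost all sample sizes in the logarithmic sense defined below.

- On a Hölder ball of smoothness $s>p/2$ in $p$ variables, the rate is $n^{-1/2}(\log n)^{-\kappa}$ for every $\kappa<1/2+s/p$.
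- In a bounded finite-dimensional linear model, it is $n^{-1/2}e^{-b_n}$ for every $b_n=o(\sqrt{\log n})$.

For absolute loss, no estimator improves the exponent $1/2+s/p$ or the order $\sqrt{\log n}$. Empirical risk minimization and the usual $\ell_1$ penalty cannot pass $\kappa=1$, even with one parameter. For convex losses in the linear model, moving the centre of the $\ell_1$ penalty recovers the second rate.

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, and let $\mathcal F$ be a model with losses $\gamma_f$ taking values in $[0,1]$. As in [1], write $R(f)=P\gamma_f$, $R_n(f)=P_n\gamma_f$ and $\nu_n=\sqrt n(R_n-R)$. Put
$$R^*=\inf_{\mathcal F}R,\qquad \Delta(f)=R(f)-R^*.$$
An estimator is a sequence $\hat f_n$, where $\hat f_n$ uses $X_1,\ldots,X_n$ and possibly independent randomization. Its estimation error is $V_n=\Delta(\hat f_n)$. We define its *slow time* at level $0<\zeta\le1$ as
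$$L(\zeta)=\sum_{n\ge1}\frac1n\,\mathbb P\Big(V_n>\frac{\zeta}{\sqrt n}\Big).$$
Up to a constant, this is the expected number of doublings of the sample size spent above $\zeta/\sqrt n$. Let $L^*(\zeta)$ be the infimum over estimators of $\sup_P L(\zeta)$. Unlike in a minimax risk, $P$ cannot change with $n$.

An estimator *attains* a rate $v_n$ *at almost all sample sizes* if, for every $P$,
$$\sum_{n\le N}\frac1n\,\mathbb P(V_n>v_n)=o(\log N).$$
Unless stated otherwise, $c,C$ are universal positive constants and $C_\beta$ depends only on $\beta$. Their values may change from line to line.

For fixed $P$, errors of order $o_P(n^{-1/2})$ over Donsker classes are discussed in [9]. The closest results we know are for classification. There $o(n^{-1/2})$ is the exact rate of empirical risk minimization over infinite VC classes [8], and one of the possible optimal rates over all estimators [7]. Those lower bounds hold along a subsequence, and do not determine how dense it can be. The slow time measures this.

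**Entropy condition.** Let $d(f,g)=\sup_x|\gamma_f(x)-\gamma_g(x)|$. For each $0<u\le1$, the model can be split into at most $e^{H(u)}$ sets of $d$-diameter at most $u$. Here $H$ is nonincreasing and, for some $A\ge 1$ and $0<\beta<1$,
$$1\le H(u)\le Au^{-2(1-\beta)}.$$

Set $J(r)=\int_0^r\sqrt{H(u)}\,du$. Then $J(r)\le \sqrt A\,r^\beta/\beta$, so $\beta$ plays the same role as in the empirical process condition of [1]. Since $\mathcal F$ is $d$-separable, infima and near-minimizers can be taken measurable.

We use two examples. In both, $X=(Z,Y)$ and $\gamma_f(z,y)=\gamma(y,f(z))$, with $\gamma$ 1-Lipschitz in its second argument. *Absolute loss* means $\gamma(y,u)=|y-u|$ with $|y|\le1/2$.

- *Linear model.* Here $f_\alpha=\sum_{k=1}^m\alpha_k\psi_k$ with $\|\psi_k\|_\infty\le1$, and $\alpha$ ranges over a compact convex set $\mathcal A\subset\{\|\alpha\|_1\le1/2\}$. We can take $H(u)=m\log(5/u)$, $A=2m$ and $\beta=1/2$.
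- *Hölder model.* Here $\mathcal F$ is a ball around zero in the Hölder space of smoothness $s>p/2$ on $[0,1]^p$, consisting of functions bounded by $1/2$. We can take $H(u)=Au^{-p/s}$, so $2(1-\beta)=p/s$ ([14], Theorem 2.7.1).

Our starting point is to bound the error by an increment of a monotone function. For Gaussian least squares, a related calculation expresses the Gaussian width as an integral of errors over noise levels [13], [16].

**Elementary lemma 1.** *Let $\mathcal F'\subset\mathcal F$ and $I_n(t)=\inf_{\mathcal F'}(t\Delta+\nu_n)$. If $\hat f\in\mathcal F'$ satisfies $R_n(\hat f)\le\inf_{\mathcal F'}R_n+1/n$, then*
$$\sqrt n\,\Delta(\hat f)\le2\big[I_n(\sqrt n)-I_n(\sqrt n/2)\big]+2/\sqrt n.$$

*Proof.* Since $\sqrt n\Delta+\nu_n=\sqrt n(R_n-R^*)$, we have $\sqrt n\Delta(\hat f)+\nu_n(\hat f)\le I_n(\sqrt n)+1/\sqrt n$. Also $\frac12\sqrt n\Delta(\hat f)+\nu_n(\hat f)\ge I_n(\sqrt n/2)$. Subtract. ∎

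To add these increments over $n$, we need a function that does not depend on $n$. Let $\mathbb G$ be a separable centred Gaussian process with the covariance of $\nu_n$. Both processes have sub-Gaussian increments for $d$. Dudley's inequality ([14], Corollary 2.2.8) gives, for $U=\nu_n$ and for $U=\mathbb G$,
$$\mathbb E\sup_{d(f,g)\le u}|U(f)-U(g)|\le CJ(u).\tag{1}$$
The next lemma is a standard Gaussian approximation with a drift; compare [4].

**Lemma 2.** *Assume the entropy condition. For all nonempty $\mathcal F'\subset\mathcal F$ and $t\ge0$,*
$$\Big|\mathbb E I_n(t)-\mathbb E\inf_{\mathcal F'}(t\Delta+\mathbb G)\Big|\le e_n:=C_\beta A^2n^{-\beta/20}.$$

*Proof.* Split $\mathcal F'$ into at most $e^{H(u)}$ nonempty sets of diameter at most $u$. Choose $f_k$ in the $k$th set, and let $g_k$ be the infimum of $t\Delta$ there. By (1), replacing $\inf_{\mathcal F'}(t\Delta+U)$ by $\min_k(g_k+U(f_k))$ changes its expectation by at most $CJ(u)$.

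For $\eta>0$, the function
$$\phi(x)=-\eta^{-1}\log\sum_k e^{-\eta(g_k+x_k)}$$
is within $H(u)/\eta$ of $\min_k(g_k+x_k)$. Its third derivative in direction $h$ is $\eta^2$ times a third central moment of the coordinates of $h$. It is therefore at most $8\eta^2\|h\|_\infty^3$ in absolute value.

Replace the $n$ centred loss vectors, one at a time, by Gaussian vectors with the same covariance. The Taylor terms of order at most two cancel in expectation. The loss vectors have sup-norm at most 1, and the Gaussian vectors satisfy $\mathbb E\|\cdot\|_\infty^3\le CH(u)^{3/2}$. Thus $\mathbb E\phi$ changes by at most $C\eta^2H(u)^{3/2}n^{-1/2}$.

With $\eta=(n/H(u))^{1/6}$, the total error is at most $C\{J(u)+H(u)^{7/6}n^{-1/6}\}$. Take $u=n^{-1/20}$ and use $H(u)\le Au^{-2}$. ∎

We fix the constant in $e_n$ to be at least 1. The estimator below cuts the model into small cells and compares them by their training error on much smaller samples. At that size the expected training error can be estimated accurately, and it records how much error a cell has already produced.

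Fix $\zeta,r\in(0,1]$. Split $\mathcal F$ into at most $e^{H(r)}$ nonempty cells $\mathcal F_k$ of diameter at most $r$. Let $D$ be the smallest positive integer with $2^{-D}\le\zeta$ and $e_{4^D}\le\zeta$, and put $\tau=D\zeta$. Note that $D\le C_\beta\log(2A/\zeta)$.

For $n<2\cdot4^{2D+1}$, use any element of $\mathcal F$. Otherwise define $j$ and $l\ge2$ by
$$2\cdot4^j\le n<2\cdot4^{j+1},\qquad lD<j\le(l+1)D,$$
and proceed in two steps.

1. Divide the first $4^{lD}$ observations into $4^D$ groups of size $n'=4^{(l-1)D}$. Let $S_k$ be the average, over the groups, of the infimum of the empirical risk on $\mathcal F_k$. Select
$$\hat k=\arg\min_k\{S_k+\mathrm{pen}(\mathcal F_k)\},\qquad \mathrm{pen}(\mathcal F_k)=-\tau G_k/\sqrt{n'},$$
with independent standard Gumbel variables $G_k$. Equivalently, select $k$ with probability proportional to $\exp(-\sqrt{n'}S_k/\tau)$.
2. Let $\hat f_n$ minimize, over $\mathcal F_{\hat k}$ and to within $4^{-j}$, the empirical risk of observations $4^j+1,\ldots,2\cdot4^j$.

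The analysis uses the potential argument for exponential weights [11] with delayed information, as in [15]. Here the rounds are doublings of the sample size.

**Theorem 3.** *Assume the entropy condition. For every $P$, this estimator satisfies*
$$L(\zeta)\le C_\beta\Big\{H(r)\log\frac{2A}{\zeta}+\frac{J(r)}{\zeta}\Big\}.$$

*Proof.* Put $M_k(t)=\mathbb E\inf_{\mathcal F_k}(t\Delta+\mathbb G)$. This function is nondecreasing because $\Delta\ge0$, and $M_k(t)\ge-CJ(r)$ by (1). There are finitely many cells, so one of them has $\inf\Delta=0$. For that cell, $M_k(t)\le0$ for all $t$. Define
$$\Psi_l=-\log\sum_k e^{-M_k(2^{lD})/\tau},\qquad w_k^{(l)}=e^{\Psi_l-M_k(2^{lD})/\tau}.$$
Then $w^{(l)}$ is a probability vector, $\Psi_l$ is nondecreasing, and
$$-H(r)-CJ(r)/\tau\le\Psi_l\le0.\tag{2}$$

*The selection.* Fix $l\ge2$, abbreviate $w=w^{(l-1)}$, and write
$$\sqrt{n'}(S_k-R^*)=M_k(\sqrt{n'})+\xi_k,\qquad \bar\xi=\sum_kw_k\xi_k.$$
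Since $n'\ge4^D$, Lemma 2 gives $|\mathbb E\xi_k|\le\zeta\le\tau$. By Jensen's inequality, the probability of selecting $k$ given the data is
$$\frac{w_ke^{-\xi_k/\tau}}{\sum_iw_ie^{-\xi_i/\tau}}\le w_ke^{(\bar\xi-\xi_k)/\tau}.$$
Changing one observation changes $\bar\xi-\xi_k$ by at most $2/(4^D\sqrt{n'})$. The squares of these $4^Dn'$ bounds sum to $4\cdot4^{-D}\le4\tau^2$. We use the bounded differences inequality in the form $\mathbb Ee^{t(T-\mathbb ET)}\le\exp(t^2\sum c_i^2/8)$, where the $c_i$ bound the differences of $T$ ([3], Section 6.1). It yields
$$\mathbb P(\hat k=k)\le e^{5/2}w_k^{(l-1)}.\tag{3}$$

*The error within a cell.* Let $x_{jk}=M_k(2^j)-M_k(2^{j-1})\ge0$. The two steps use disjoint observations, so Lemmas 1 and 2 give
$$\mathbb E(2^jV_n\mid\hat k=k)\le2x_{jk}+6e_{4^j}.$$
As $\sqrt n\le3\cdot2^j$, Markov's inequality implies
$$\mathbb P(V_n>\zeta/\sqrt n\mid\hat k=k)\le6\min(1,x_{jk}/\zeta)+18e_{4^j}/\zeta.\tag{4}$$

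*Summation.* For fixed $l$, put $y_k=[M_k(2^{(l+1)D})-M_k(2^{(l-1)D})]/\tau$. Since $\tau=D\zeta$,
$$\sum_{lD<j\le(l+1)D}\min(1,x_{jk}/\zeta)\le D\min(1,y_k)\le2D(1-e^{-y_k}).$$
Moreover,
$$\sum_kw_k^{(l-1)}(1-e^{-y_k})=1-e^{-(\Psi_{l+1}-\Psi_{l-1})}\le\Psi_{l+1}-\Psi_{l-1}.$$
The sample sizes belonging to one $j$ have $\sum1/n\le2$, and those below $2\cdot4^{2D+1}$ have $\sum1/n\le CD$. Hence (3) and (4) give
$$L(\zeta)\le CD+CD\sum_{l\ge2}(\Psi_{l+1}-\Psi_{l-1})+C\sum_{j>2D}e_{4^j}/\zeta.$$
By (2), the middle term is at most $C\{DH(r)+J(r)/\zeta\}$. The last term is a geometric series, at most $C_\beta e_{4^D}/\zeta\le C_\beta$. ∎

Next we ask whether another estimator could do better. The distributions below contain hidden signs, which become detectable one after another as $n$ grows. Randomizing one fixed distribution in this way is the usual route to individual lower bounds; see [2].

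**Box condition.** The loss is absolute loss, and the functions in $\mathcal F$ are bounded by $1/2$. There are finitely or countably many distinct points $z_k$ and numbers $a_k>0$ such that every sequence $(u_k)$ with $|u_k|\le a_k$ equals $(f(z_k))$ for some $f\in\mathcal F$.

**Lemma 4.** *Assume the box condition, and let $\pi_k>0$ sum to one. Let $k(1),k(2),\ldots$ be a finite or infinite list of indices. Let $j(i)$ count the occurrences of $k(i)$ among its first $i$ entries, and put*
$$\theta_i=3^{-j(i)}a_{k(i)}\sqrt{\pi_{k(i)}}.$$
*Suppose $N_{i+1}\ge16N_i$ and $N_i\pi_{k(i)}\ge1$. Then there are distributions $P_\varepsilon$, indexed by sign sequences, such that for every estimator, every $i$ and every $n\le N_i$,*
$$\mathbb E_\varepsilon\,\mathbb P_\varepsilon\Big(V_n\ge\frac{\theta_i}{12\sqrt{N_i}}\Big)\ge\frac14.$$
*Here $\mathbb E_\varepsilon$ averages over independent uniform signs.*

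*Proof.* Put $\sigma_i=1/(8\sqrt{N_i\pi_{k(i)}})$. Fix $k$, and let $i_1<i_2<\cdots$ be the positions at which it occurs. The numbers $\sigma_{i_j}$ are at most $1/8$ and decrease by a factor of at least 4. Thus $\mu_k=\sum_j\varepsilon_{i_j}\sigma_{i_j}$ satisfies $|\mu_k|\le1/6$.

For each $j$ such that $i_j$ exists, call the $2^{j-1}$ numbers $\sum_{h<j}\pm\sigma_{i_h}$ the nodes of depth $j$. Define
$$Q_k(w)=-a_k+\sum_j\ \sum_{v\text{ of depth }j}2a_k3^{-j}\,\mathbf 1\{w\ge v\}.$$
This nondecreasing function takes values in $[-a_k,a_k]$ and does not depend on $\varepsilon$.

Under $P_\varepsilon$, let $Z=z_k$ with probability $\pi_k$. Given $Z=z_k$, let $Y=Q_k(W)$, where $W$ has density $\frac12-\mu_k$ on $[-1,-\frac12)$, density $\frac12$ on $[-\frac12,\frac12]$, and density $\frac12+\mu_k$ on $(\frac12,1]$. For $|v|\le1/2$,
$$2\,\mathbb P(W<v\mid Z=z_k)-1=v-\mu_k.$$
Consequently the convex function $\varrho_k(u)=\mathbb E(|Y-u|\mid Z=z_k)$ has slope $v-\mu_k$ on the gap $(Q_k(v-),Q_k(v))$ of a node $v$. By the box condition, one element of $\mathcal F$ minimizes all the $\varrho_k$ at once. Hence
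$$\Delta(f)\ge\pi_k\{\varrho_k(f(z_k))-\min\varrho_k\}.$$

Now let $i=i_j$, and fix all signs except $\varepsilon_i$. This fixes the node $v=\sum_{h<j}\varepsilon_{i_h}\sigma_{i_h}$, whose gap has length at least $2a_k3^{-j}$. Also $\varepsilon_i(\mu_k-v)\ge2\sigma_i/3$. Estimate $\varepsilon_i$ by $+1$ if $\hat f_n(z_k)$ exceeds the midpoint of the gap, and by $-1$ otherwise. When this estimate is wrong, convexity gives
$$V_n\ge\pi_k\cdot\frac{2\sigma_i}3\cdot a_k3^{-j}=\frac{\theta_i}{12\sqrt{N_i}}.$$

The two densities of $W$ differ by $2\sigma_i$ on a set of length 1, and both are at least $1/3$. The two laws of $(Z,W)$ therefore have $\chi^2$-divergence at most $12\pi_k\sigma_i^2$. For $n\le N_i$ observations, the Kullback–Leibler divergence is at most $3/16$. By Pinsker's inequality, the total variation distance is below $1/2$. Any estimate of $\varepsilon_i$ thus has average error probability at least $1/4$. ∎

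**Theorem 5.** *Assume the box condition with $K$ points and $a_k=a$. If $\zeta\le a/(144\sqrt K)$, then*
$$L^*(\zeta)\ge cK\log^2\frac{a}{\zeta\sqrt K}.$$

*Proof.* Let $x=a/(\zeta\sqrt K)$ and $q=\lfloor\log_3(x/48)\rfloor\ge1$. Take $\pi_k=1/K$ and list each index $q$ times. Put $N_0=K$ and $N_i=N_{i-1}(\theta_i/(12\zeta))^2$. Since $\theta_i/(12\zeta)\ge4\cdot3^{q-j(i)}$, Lemma 4 applies, and
$$\log(N_{Kq}/N_0)\ge Kq(q+1)\log3.$$
For $N_{i-1}<n\le N_i$, the threshold in Lemma 4 is $\zeta/\sqrt{N_{i-1}}>\zeta/\sqrt n$. Therefore
$$\mathbb E_\varepsilon L(\zeta)\ge\frac14\sum_{K<n\le N_{Kq}}\frac1n\ge\frac14\log\frac{N_{Kq}}{2K}\ge cK\log^2x.$$
Some $\varepsilon$ gives at least the average. ∎

Theorems 3 and 5 meet in the two examples.

**Corollary 6.** *In the following statements, the upper bounds and the attainability hold for every Lipschitz loss as above. The lower bounds and the impossibility statements are for absolute loss. In (i) they also require linearly independent $\psi_k$ and that $0$ be interior to $\mathcal A$.*

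*(i) In the linear model, for all sufficiently small $\zeta$,*
$$c\,m\log^2(1/\zeta)\le L^*(\zeta)\le C\,m\log^2(1/\zeta),$$
*with universal $c,C$. For every $b_n=o(\sqrt{\log n})$, some estimator attains $n^{-1/2}e^{-b_n}$ at almost all sample sizes. No estimator attains $n^{-1/2}e^{-b\sqrt{\log n}}$ in this sense for any fixed $b>0$.*

*(ii) In the Hölder model, put $\kappa_0=1/2+s/p$. For all sufficiently small $\zeta$,*
$$c\,\zeta^{-1/\kappa_0}\le L^*(\zeta)\le C\,\zeta^{-1/\kappa_0}\log^{1-1/\kappa_0}(1/\zeta),$$
*with $c,C$ depending on the ball. The rate $n^{-1/2}(\log n)^{-\kappa}$ is attainable at almost all sample sizes if $\kappa<\kappa_0$, and is not if $\kappa>\kappa_0$.*

*Proof. Bounds on $L^*$.* In (i), apply Theorem 3 with $r=\zeta\le1/(2m)$, using $J(\zeta)\le\zeta\sqrt{m\log(5e/\zeta)}$. For the lower bound, linear independence provides $m$ points at which the matrix $(\psi_k(z_i))$ is invertible. The box condition then holds with $K=m$ and some $a>0$, and Theorem 5 applies.

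In (ii), take $r=(\zeta\log(e/\zeta))^{1/(2-\beta)}$ and note that $(2-2\beta)/(2-\beta)=1/\kappa_0$. Smooth bumps on disjoint cubes of sides $\ell_k$ give the box condition at their centres, with $a_k=c\ell_k^s$. Use $K$ cubes of side of order $K^{-1/p}$, and take $K$ to be a small multiple of $\zeta^{-1/\kappa_0}$ in Theorem 5.

*Attainability.* On the block $e^{2^i}\le n<e^{2^{i+1}}$, use the estimator of Theorem 3 for the level $\zeta_i=1\wedge\min\sqrt n\,v_n$, the minimum being over the block. For the stated rates, the bounds just proved show that the block contributes $o(2^i)$. The sum up to $N$ is thus $o(\log N)$.

*Impossibility.* By bounded convergence, it suffices to find a family $P_\varepsilon$ with
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n\,\mathbb E_\varepsilon\mathbb P_\varepsilon(V_n>v_n)>0.$$

In (i), use one point, listed infinitely often, so that $\theta_i=a3^{-i}$. Take $N_i=e^{Gi^2}$ with $G\ge3$ and $b\sqrt{G-2}\ge3$. For large $i$ and $N_ie^{-2i}<n\le N_i$,
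$$\frac{\theta_i}{12\sqrt{N_i}}>\frac{e^{-3i}}{\sqrt n}\ge v_n.$$
These intervals are disjoint. Up to $N_I$ they have $\sum1/n\sim I^2$, while $\log N_I=GI^2$. By Lemma 4, the limit superior is at least $1/(4G)$.

In (ii), choose $\delta>0$ with $(1+\delta)\kappa_0<\kappa$. Take dyadic side lengths $\ell_k\asymp k^{-(1+\delta)/p}$ with $\sum\ell_k^p\le1$. Such cubes can be packed into the unit cube in decreasing order of size. Take $\pi_k\propto k^{-1-\delta}$, list each point once, and put $N_i=N_0\,16^i$ with $N_0$ large. Then $\theta_i\asymp i^{-(1+\delta)\kappa_0}$. For $N_{i-1}<n\le N_i$ we have $i\asymp\log n$, and the threshold in Lemma 4 is at least $\theta_i/(48\sqrt n)$. This exceeds $v_n$ for all large $n$. ∎

It remains to see where the $\ell_1$ penalty stands. In its usual form it falls well short of Corollary 6(i), however it is tuned.

**Lemma 7.** *Take absolute loss, $m=1$, $\psi_1=1$ and $\mathcal A=[-1/2,1/2]$. Let $h_j>0$ with $\sum_{j\ge1}h_j\le1/2$. There is a distribution such that, for all large $n$, the following holds with probability at least $1/7$. For every $\lambda\ge0$, every minimizer of $R_n(\alpha)+\lambda|\alpha|$ has*
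$$V_n\ge\frac{h_j}{2\sqrt n},\qquad j=\lceil\log_2\sqrt n\,\rceil.$$

*Proof.* Let $Y$ equal $y_j=\sum_{i<j}h_i$ with probability $2^{-j-1}$, for $j\ge1$, and $y_\infty=\sum_ih_i$ with probability $1/2$. The risk is nonincreasing up to $y_\infty$ and has slope $-2^{-j}$ on $(y_j,y_{j+1})$. So $\alpha\le y_j$ implies $\Delta(\alpha)\ge2^{-j}h_j$.

For the stated $j$, we have $P(Y\le y_j)\ge\frac12-\frac1{2\sqrt n}$. By the central limit theorem, more than half the observations are at most $y_j$ with probability at least $1-\Phi(1)-o(1)>1/7$. On that event, the penalized criterion is strictly increasing to the right of $y_j\ge0$. ∎

Taking $h_j\propto j^{-\kappa'}$ with $1<\kappa'<\kappa$ shows that these estimators do not attain $n^{-1/2}(\log n)^{-\kappa}$ for any $\kappa>1$. This covers empirical risk minimization and all data-dependent choices of $\lambda$.

For convex losses, it is enough to change the centre of the penalty. This needs no randomization and gives a failure probability of $n^{-2}$. Let $B$ be the unit $\ell_1$ ball in $\mathbb R^m$, fix $0<\rho\le1$, and put
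$$\lambda_n=4\sqrt{\frac{m\log n}{n}},\qquad \hat{\mathcal A}_n=\{\alpha\in\mathcal A:R_n(\alpha)\le\min_{\mathcal A}R_n+4\lambda_n\}.$$
Let $\hat c_n$ be the centroid of the convex body $\hat{\mathcal A}_n+\rho B$, and define
$$\hat\alpha_n=\arg\min_{\alpha\in\mathcal A}\{R_n(\alpha)+\lambda_n\|\alpha-\hat c_n\|_1\}.$$
Cutting through centroids is the centre-of-gravity method of convex optimization [10]. Enlarged convex sets have been used for this purpose in contextual search [5], [12].

**Theorem 8.** *Consider the linear model, with $\gamma$ convex in its second argument. For every $P$ there is a nonrandom set $E$ of sample sizes with*
$$\sum_{n\in E}\frac1n\le Cm\log^2\frac2\rho$$
*such that, for each $n\notin E$, with probability at least $1-n^{-2}$,*
$$\Delta(\hat\alpha_n)\le4\rho\lambda_n.$$

*Proof.* Put $\mathcal A(\delta)=\{\alpha\in\mathcal A:\Delta(\alpha)\le\delta\}$ and $\varphi(\delta)=\log\operatorname{vol}(\mathcal A(\delta)+\rho B)$. The function $\varphi$ is nondecreasing, with total increase at most $m\log(2/\rho)$. Let $E$ consist of all $n<8/\rho^2$ and all other $n$ for which
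$$\varphi(7\lambda_n)-\varphi(\rho\lambda_n)\ge\log\frac e{e-1}.$$

For $n\ge8$, the sequence $n^{1/4}\lambda_n$ decreases. So, for each $\delta$, the $n\ge8$ with $\rho\lambda_n\le\delta\le7\lambda_n$ have $\sum1/n\le1+4\log(7/\rho)$. Integrating against $d\varphi(\delta)$ gives
$$\sum_{n\ge8}\frac{\varphi(7\lambda_n)-\varphi(\rho\lambda_n)}n\le\Big(1+4\log\frac7\rho\Big)m\log\frac2\rho.$$
This proves the bound for $E$.

Fix $n\notin E$. The set $\mathcal A$ has a $1/n$-net in $\ell_1$ with at most $(3n)^m$ points. Apply Hoeffding's inequality to all pairs in the net, noting that $2(3n)^{2m}e^{-n\lambda_n^2/2}\le n^{-2}$. Passing from the net to $\mathcal A$ costs at most $(2\lambda_n+4)/n\le\rho\lambda_n$. Thus, with probability at least $1-n^{-2}$, for all $\alpha,\alpha'\in\mathcal A$,
$$|(R_n-R)(\alpha)-(R_n-R)(\alpha')|\le\lambda_n(\|\alpha-\alpha'\|_1+\rho).\tag{5}$$
The right side is at most $3\lambda_n$, so on this event
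$$\mathcal A(\rho\lambda_n)\subset\hat{\mathcal A}_n\subset\mathcal A(7\lambda_n).$$

Grünbaum's theorem [6] states that a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Suppose $\hat c_n$ lay outside the closed convex set $\mathcal A(\rho\lambda_n)+\rho B$. A separating halfspace would give
$$\operatorname{vol}(\mathcal A(\rho\lambda_n)+\rho B)\le(1-1/e)\operatorname{vol}(\hat{\mathcal A}_n+\rho B)\le(1-1/e)\,e^{\varphi(7\lambda_n)},$$
contradicting $n\notin E$. Hence some $\alpha\in\mathcal A$ has $\Delta(\alpha)\le\rho\lambda_n$ and $\|\alpha-\hat c_n\|_1\le\rho$. By the definition of $\hat\alpha_n$, (5) and the triangle inequality,
$$R(\hat\alpha_n)-R(\alpha)\le\lambda_n\big(\|\alpha-\hat c_n\|_1-\|\hat\alpha_n-\hat c_n\|_1+\|\hat\alpha_n-\alpha\|_1+\rho\big)\le3\rho\lambda_n.\qquad∎$$

Given $b_n=o(\sqrt{\log n})$, choose $\rho$ on the block $e^{2^i}\le n<e^{2^{i+1}}$ as the minimum there of $1\wedge e^{-b_n}/(16\sqrt{m\log n})$. Then $\log^2(2/\rho)=o(2^i)$. Outside a nonrandom set of sample sizes of logarithmic density zero, the recentred estimator therefore has
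$$V_n\le n^{-1/2}e^{-b_n}$$
with probability at least $1-n^{-2}$. For absolute loss, Corollary 6(i) shows that the order of $b_n$ cannot be raised to $\sqrt{\log n}$.

The exceptional sample sizes depend on $P$, and the estimators are not designed for efficient computation. In Corollary 6(ii) the power of $\zeta$ is exact, but we have not determined whether the logarithmic factor is needed.
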